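# Solvability and Error of Off-Policy Least Squares Temporal Difference Methods for Most Values of λ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation that off-policy LSTD(λ) solves in the limit, for finite state problems with discount factor $\alpha$ and $d$ linear features. For a given $\lambda<1$ this equation can be singular, and its solution can be arbitrarily inaccurate. We bound the extent of both failures independently of the number of states. Suppose the target chain has a positive invariant distribution whose ratio to that of the behavior chain varies by a factor of at most $D$, and let $\kappa=(D+1)/(2\sqrt D)$. Then at most $d\log\kappa/\log(1/\alpha)$ values of $\lambda\in[0,1]$ are singular. Outside a set of $\lambda$ of length at most $\ell$, the error is within a factor $10d^3\kappa^{d/\omega}/\omega$ of the best approximation error, where $\omega$ is an explicit harmonic measure determined by $\alpha$ and $\ell$. The exponent is sharp: for fixed $\alpha,d,\ell$, the worst-case factor of the best $\lambda\in[0,\ell]$ is $\Theta(D^{d/(2\omega)})$. For every fixed $D>1$ this factor is exponential in $d/(1-\alpha)$ as $\alpha\to1$. The upper bounds extend to arbitrary target chains, with $\sqrt\alpha$ and a discounted occupation measure replacing $\alpha$ and the invariant distribution. They give an error guarantee for LSTD(λ) with a random $\lambda$, even one small enough to keep the traces bounded.

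## 1. Overview

This paper concerns off-policy evaluation with linear function approximation in a finite, discounted Markov decision process (MDP). The data come from a behavior policy, and the cost to be approximated belongs to a target policy. On a set $\{1,\ldots,n\}$ of states or state-action pairs, the two policies induce Markov chains with transition matrices $P$ and $Q$, respectively. The target cost is $J^*=(I-\alpha Q)^{-1}g$, where $g$ is the one-stage cost and $\alpha\in(0,1)$.

Temporal difference (TD) methods replace $J^*$ by a solution $\Phi r$ of

$$J=\Pi T^{(\lambda)}(J).\tag{1}$$

Here $\Phi$ is an $n\times d$ matrix with rows $\phi(i)'$, and $T^{(\lambda)}$ is the multistep Bellman operator with parameter $\lambda\in[0,1]$. The projection $\Pi$ onto the range of $\Phi$ is weighted by the steady-state distribution $\xi$ of $P$. From a trajectory $(i_0,i_1,\ldots)$ of $P$, the off-policy LSTD(λ) algorithm (Bertsekas & Yu, 2009) computes

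$$Z_t=\lambda\alpha\tfrac{q_{i_{t-1}i_t}}{p_{i_{t-1}i_t}}Z_{t-1}+\phi(i_t),\tag{2}$$

$$b_t=\frac1{t+1}\sum_{k=0}^tZ_k\,g(i_k),\qquad C_t=\frac1{t+1}\sum_{k=0}^tZ_k\Big(\alpha\tfrac{q_{i_ki_{k+1}}}{p_{i_ki_{k+1}}}\phi(i_{k+1})-\phi(i_k)\Big)',\tag{3}$$

and solves $C_tr+b_t=0$. Yu (2010, Theorem 3) proved that if $P$ is irreducible and allows every transition of $Q$, then for each $\lambda$, $(b_t,C_t)$ converges almost surely to the coefficients $(\bar b,\bar C)$ of the low-dimensional form of (1).

That theorem leaves open whether (1) has a solution and whether the solution is close to $J^*$. These two concerns were Yu's reasons for treating large $\lambda$, where the traces $Z_t$ can be almost surely unbounded. We ask what can be guaranteed when $\lambda$ is not close to 1.

When $P=Q$, the mapping $\Pi T^{(\lambda)}$ is a contraction, and the error is a bounded multiple of the best approximation error (Tsitsiklis & Van Roy, 1997). Off-policy, contraction is assured in general only near $\lambda=1$, and at $\lambda=0$ the error can be arbitrarily large even when $J^*$ is almost representable (Kolter, 2011). Error bounds that do not use contraction are expressed through the inverse of the low-dimensional matrix (Yu & Bertsekas, 2010; Scherrer, 2010; Amortila et al., 2023). So are recent finite-sample guarantees (Perdomo et al., 2023; Amortila et al., 2026). To our knowledge, no a priori bound on this inverse is available for small $\lambda$ and a general distribution mismatch.

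The closest earlier idea is the observation of Koller & Parr (2000) that the one-step equation is solvable for all but finitely many discount factors. Applied to $\lambda$, such reasoning gives a count that grows with $n$, and no error bound. Other work changes the equation, through emphatic weights (Sutton et al., 2016) or a history-dependent $\lambda$ (Yu et al., 2018). The exponential lower bounds of Wang et al. (2021) and Zanette (2021) concern the amount of data needed in batch learning, whereas we study the limit of LSTD(λ) with unlimited data.

In this work we examine (1) for all $\lambda$ at once. Its solution is a rational function of $\lambda$ whose degree can grow with $n$. We show that on $[0,1]$, in its number of poles and in its size away from them, it behaves as if its degree were about

$$(\text{number of features})\times(\text{horizon})\times\log\kappa,$$

where $\kappa\ge1$ measures the distribution mismatch and equals 1 on-policy. There are three main results.

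1. We characterize the possible sets of singular $\lambda$, up to an additive change of 3 in the mismatch $D$ (Theorem 1).
2. We bound $\bar C^{-1}$ and the approximation error outside a set of $\lambda$ of any prescribed length (Theorem 2). So a random small $\lambda$ gives both bounded traces and an error guarantee independent of $n$.
3. We construct problems on which every $\lambda$ in a given interval $[0,\ell]$ has an error of matching exponent (Theorem 3). No rule for tuning $\lambda$ in that interval avoids this error.

The upper bounds combine Weyl's eigenvalue inequalities with an averaging argument modeled on Cartan's identity in Nevanlinna theory (Hayman, 1964). The lower bounds come from realizing bounded analytic matrix functions, in the limit, as LSTD(λ) matrices of finite Markov chains.

Section 2 fixes notation and assumptions, Section 3 states the results, and Section 4 proves them.

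## 2. Notation and Specifications

For a positive vector $\nu$, let $\|x\|_\nu^2=\sum_i\nu_i|x_i|^2$, and use the same symbol for the induced operator norm. A norm without a subscript is Euclidean. We write $'$ for transpose and $^H$ for conjugate transpose.

**Assumption 1.** *$P$ is irreducible, $p_{ij}=0$ implies $q_{ij}=0$, and $\Phi$ has rank $d$.*

Let $\Xi=\operatorname{diag}(\xi)$ and $\Phi^\dagger=\Phi'\Xi$. Equation (1) depends on $\Phi$ only through its range, so we normalize $\Phi^\dagger\Phi=I$. Then $\Pi=\Phi\Phi^\dagger$. With

$$H_\lambda=(I-\lambda\alpha Q)^{-1}(I-\alpha Q),$$

we have $T^{(\lambda)}(J)-J=H_\lambda(J^*-J)$, and (1) becomes

$$\bar Cr+\bar b=\Phi^\dagger H_\lambda(J^*-\Phi r)=0.\tag{4}$$

We call $\lambda$ a *singular point* if $\bar C=-\Phi^\dagger H_\lambda\Phi$ is not invertible. Otherwise $r_\lambda$ denotes the solution of (4).

**Assumption 2.** *$\|\alpha Q\|_\nu\le a$ for a positive vector $\nu$ and a number $a\in(0,1)$.*

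Such a pair always exists. By Jensen's inequality, $\|Qx\|_\nu^2\le\sum_j(\nu'Q)_j|x_j|^2$. If $Q$ has a positive invariant distribution $\nu$, we may therefore take $a=\alpha$. For arbitrary $Q$, the discounted occupation measure $\nu'=\xi'(I-\alpha Q)^{-1}$ satisfies $\alpha\nu'Q\le\nu'$, and we may take $a=\sqrt\alpha$.

We say the *mismatch is at most* $D$, and define $\kappa$, by

$$\frac{\max_i\xi_i/\nu_i}{\min_i\xi_i/\nu_i}\le D,\qquad \kappa=\frac{D+1}{2\sqrt D}.\tag{5}$$

For $D>1$ we have $\sqrt D/2<\kappa<\sqrt{D+3}/2$.

Our examples lie in the class $\mathcal P(d,D)$ of problems $(P,Q,g,\Phi)$ with the following properties: Assumption 1 holds, $Q$ has a positive invariant vector $\nu$ with mismatch at most $D$, and $q_{ij}\le2Dp_{ij}$ for all $i,j$. For this class we always take $a=\alpha$. Any such $P$ and $Q$ are two policies in an MDP whose actions select the next state.

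We reparametrize $\lambda\in[0,1]$ by

$$s(\lambda)=\frac{a(1-\lambda)}{1-a^2\lambda}\in[0,a].\tag{6}$$

Thus $s(\lambda)=\sigma(a\lambda)$, where $\sigma(z)=(a-z)/(1-az)$ maps the unit disk $\mathbb D$ onto itself and is its own inverse.

Finally, for $\ell\in(0,1)$ put $b=a\ell$ and

$$F_b(z)=\int_z^1\frac{dx}{\sqrt{x(x-b)(1-bx)}},\qquad \omega=\frac{F_b(a)}{F_b(b)}\in(0,1).\tag{7}$$

As Section 4.2 shows, $\omega$ is the harmonic measure at $a$ of the slit $[0,b]$ in $\mathbb D$. We have

$$F_b(a)\ge\log(1/a),\qquad F_b(b)\le\pi/2+\log(1/b)\le\log(5/b).\tag{8}$$

The first bound holds because the integrand is at least $1/x$. The second is a standard estimate for the complete elliptic integral of the first kind with modulus $\sqrt{1-b^2}$, which equals $F_b(b)$ (Anderson et al., 1997, Chap. 3).

## 3. Main Results

We first locate the singular points using matrix inequalities. We then use potential theory to control the solution between them.

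### 3.1. Analysis Based on Eigenvalue Inequalities

**Theorem 1.** *Let $\lambda_1,\ldots,\lambda_k\in[0,1]$ be distinct.*

*(i) Under Assumptions 1 and 2, with mismatch at most $D$, if all the $\lambda_j$ are singular points, then*

$$\min_js(\lambda_j)\ge\kappa^{-1},\qquad\prod_{j=1}^ks(\lambda_j)\ge\kappa^{-d}.\tag{9}$$

*In particular, there is no singular point if $a\kappa<1$, and in every case their number is at most*

$$N=\frac{d\log\kappa}{\log(1/a)}.\tag{10}$$

*(ii) Conversely, let $a=\alpha$. If $\min_js(\lambda_j)>2/\sqrt D$ and $\prod_js(\lambda_j)>(2/\sqrt D)^d$, then all the $\lambda_j$ are singular points of some problem in $\mathcal P(d,D)$.*

So for $a=\alpha$, every configuration that (9) permits at mismatch $D$ occurs at mismatch $D+3$. If $\alpha\sqrt D>2$, we can place the points near 0 and obtain any number of singular points less than $d\log(\sqrt D/2)/\log(1/\alpha)$.

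For example, with $a=\alpha=0.99$, $D=2$ and ten features, at most 58 values of $\lambda$ are singular, however many states there are. Note also that $\log\kappa\sim(D-1)^2/8$ as $D\to1$, so a small mismatch enters only at second order.

### 3.2. Analysis Based on Harmonic Measure

A count of singular points does not bound the error, because $\bar C$ could be nearly singular along an entire interval. The next theorem limits this.

**Theorem 2.** *Let Assumptions 1 and 2 hold with mismatch at most $D$. For $\ell\in(0,1)$, put*

$$B=10\,d^3\,\omega^{-1}\kappa^{d/\omega}.$$

*There is a relatively open set $\Lambda\subset[0,1]$, depending on the problem and of Lebesgue measure at most $\ell$, such that every $\lambda\in[0,1]\setminus\Lambda$ is nonsingular and satisfies*

$$\|\bar C^{-1}\|\le\frac{B}{1-a},\qquad\|\Phi r_\lambda-J^*\|_\xi\le B\,\|\Pi J^*-J^*\|_\xi.\tag{11}$$

By (8), $\kappa^{d/\omega}\le(5/(a\ell))^N$. This is how the reciprocal of a polynomial of degree $N$ behaves outside a set of length $\ell$.

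The factor $B$ can be very large, and the next theorem shows that this is unavoidable.

**Theorem 3.** *Let $a=\alpha\in(0,1)$, $d\ge1$, $D>1$ and $\ell\in(0,1)$. Put $\beta=(\kappa-1)/(\kappa+1)$, and let $L$ be either of the numbers*

$$L_1=\frac{\alpha^2\ell(1-\ell)\,\omega}{100}\Big(\frac{\sqrt D}2\Big)^{1/\omega},\qquad L_2=\frac{\alpha(1-\ell)}{10}\exp\Big(\frac{\beta(1-\ell)}{24(1-\alpha)}\Big).$$

*There is a problem in $\mathcal P(d,D)$, with $Q$ irreducible and $J^*\ne\Pi J^*$, such that for every $\lambda\in[0,\ell]$, every solution $r$ of (4) satisfies*

$$\|\Phi r-J^*\|_\xi\ge L^d\,\|\Pi J^*-J^*\|_\xi.\tag{12}$$

To compare the two theorems, define the worst-case factor of the best $\lambda\le\ell$ by

$$\mathcal E=\sup\ \inf\Big\{\frac{\|\Phi r-J^*\|_\xi}{\|\Pi J^*-J^*\|_\xi}\ :\ r\text{ solves (4) for some }\lambda\in[0,\ell]\Big\},$$

where the supremum is over problems in $\mathcal P(d,D)$ with $J^*\ne\Pi J^*$. A relatively open set of measure at most $\ell$ cannot contain $[0,\ell]$. Hence

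$$\max(L_1,L_2)^d\le\mathcal E\le B.$$

By (7), $(1-\alpha)/\omega\to c_\ell:=(1-\ell)F_\ell(\ell)$ as $\alpha\to1$. This gives the following.

**Corollary 1.** *(i) For fixed $\alpha,d,\ell$, we have $\mathcal E=\Theta(D^{d/(2\omega)})$ as $D\to\infty$.*

*(ii) For fixed $d,\ell$ and $D>1$, every limit point of $(1-\alpha)d^{-1}\log\mathcal E$ as $\alpha\to1$ lies between*

$$\max\big\{c_\ell\log(\sqrt D/2),\ (1-\ell)\beta/24\big\}\quad\text{and}\quad c_\ell\log\kappa.$$

The two ends in (ii) differ by a factor that is bounded in terms of $\ell$ alone and tends to 1 as $D\to\infty$. We do not determine the exact constant for fixed $D$.

We now return to the algorithm.

**Corollary 2.** *Under the conditions of Theorem 2, let $\ell<\lambda_0\le1$. Draw parameters uniformly from $[0,\lambda_0]$, independently of each other and of the trajectory.*

*(i) With one draw, LSTD(λ) converges almost surely to $\Phi r_\lambda$, and (11) holds with probability at least $1-\ell/\lambda_0$.*

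*(ii) With $k$ draws, run $k$ copies of LSTD(λ). At time $t$, report the solution $r_t$ of a copy that maximizes the least singular value of $\Sigma_t^{-1/2}C_t\Sigma_t^{-1/2}$, where $\Sigma_t$ is the running average of $\phi(i_t)\phi(i_t)'$. With probability at least $1-(\ell/\lambda_0)^k$,*

$$\limsup_{t\to\infty}\|\Phi r_t-J^*\|_\xi\le\Big(1+\frac{\sqrt D\,B}{1-a}\Big)\|\Pi J^*-J^*\|_\xi.$$

We may choose $\lambda_0$ so that $\lambda_0\alpha\max_{i,j}q_{ij}/p_{ij}<1$ (with $0/0=0$), and then the traces (2) are bounded. Thus unbounded traces are not needed for solvability, or for an error bound independent of $n$. By Theorem 3, however, keeping $\lambda$ away from 1 costs an exponential factor in the worst case. These results concern the solution of (1); they do not assert stability of the incremental TD(λ) iteration.

## 4. Details of Analysis

In any inner product norm, if $\|M\|\le1$ and $0<c<1$, then

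$$\|(M-cI)(I-cM)^{-1}\|\le1,\tag{13}$$

because $\|(I-cM)y\|^2-\|(M-cI)y\|^2=(1-c^2)(\|y\|^2-\|My\|^2)$. Taking $M=\alpha Q/a$ and $c=a$ shows that

$$U=(aI-\alpha Q/a)(I-\alpha Q)^{-1}$$

satisfies $\|U\|_\nu\le1$. For $s=s(\lambda)$, direct multiplication gives $(I-sU)(I-\alpha Q)=(1-as)(I-\lambda\alpha Q)$. Therefore

$$H_\lambda=(1-as)(I-sU)^{-1},\qquad\bar C=-(1-as)K(s),\qquad K(s):=\Phi^\dagger(I-sU)^{-1}\Phi.\tag{14}$$

Define also

$$V=(I-\Pi)U,\qquad\Delta(s)=\det(I-sV),\qquad X(s)=s\,\Phi^\dagger U(I-sV)^{-1}.$$

**Lemma 1.** *If $|s|<1$ and $\Delta(s)\ne0$, then $K(s)$ is invertible and $K(s)^{-1}=I-X(s)\Phi$. If moreover $s=s(\lambda)$, then $r_\lambda=\Phi^\dagger J^*+X(s)(J^*-\Pi J^*)$.*

*Proof.* For a vector $x$, let $y=(I-sV)^{-1}x$. Since $\Phi^\dagger V=0$, we have $\Phi^\dagger y=\Phi^\dagger x$. Since $U=V+\Pi U$, we have $(I-sU)y=x-\Phi X(s)x$. Hence

$$\Phi^\dagger x=\Phi^\dagger(I-sU)^{-1}\big(x-\Phi X(s)x\big).$$

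Applied to the columns of $\Phi$, this gives $I=K(s)(I-X(s)\Phi)$. Applied to $x=J^*-\Pi J^*$, it shows that the stated vector solves (4). □

**Lemma 2.** *Let $Y$ be a complex $n\times n$ matrix that vanishes on the kernel of $\Phi^\dagger$, and let $\kappa_Y=\kappa(1+2\|Y\|_\xi)$. The eigenvalues $\mu_j$ of $(I-\Pi+Y)U$ satisfy*

$$\max_j|\mu_j|\le\kappa_Y,\qquad\prod_j\max(1,|\mu_j|)\le\kappa_Y^d.$$

*Proof.* Scale $\nu$ so that $\varrho_i=\xi_i/\nu_i\in[D^{-1/2},D^{1/2}]$. Then $\varrho_i^2+1\le2\kappa\varrho_i$. We argue as in Kantorovich's inequality. For real $x$ and $y=(I-\Pi)x$, orthogonality gives $\langle\varrho y,y\rangle_\nu=\langle\varrho y,x\rangle_\nu$, where $\varrho y$ is the componentwise product. Thus

$$2\|\varrho y\|_\nu\|y\|_\nu\le\|\varrho y\|_\nu^2+\|y\|_\nu^2\le2\kappa\langle\varrho y,y\rangle_\nu\le2\kappa\|\varrho y\|_\nu\|x\|_\nu.$$

So $\|I-\Pi\|_\nu\le\kappa$. Also $\|Y\|_\nu\le\sqrt D\|Y\|_\xi\le2\kappa\|Y\|_\xi$.

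In the $\nu$ inner product, the singular values of $I-\Pi+Y$ are therefore at most $\kappa_Y$. This matrix is the identity on a subspace of codimension $d$, so by the min-max principle at most $d$ of them exceed 1. Multiplication by the contraction $U$ increases none of them.

Weyl's inequalities (Weyl, 1949) state that, for each $k$, the product of the $k$ largest eigenvalue moduli is at most the product of the $k$ largest singular values. Both claims follow. □

### 4.1. Proof of Theorem 1(i)

By Lemma 1, $\Delta(s(\lambda_j))=0$ for each $j$. So the numbers $1/s(\lambda_j)$ are distinct eigenvalues of $V$, each at least $1/a>1$. Lemma 2 with $Y=0$ gives (9). Since $s(\lambda_j)\le a$, (9) implies $a\kappa\ge1$ and $a^k\ge\kappa^{-d}$, which yields (10). □

### 4.2. Proof of Theorem 2

We use basic facts about subharmonic functions and Green potentials; see Ransford (1995).

Continue $F_b$ to $\mathbb D\setminus[0,b]$ using the single-valued branch $x\sqrt{1-b/x}\sqrt{1-bx}$ of the square root in (7). On the unit circle, $dF_b=-\mathrm i\,d\theta/|1-be^{\mathrm i\theta}|$. On both sides of the slit, $dF_b$ is also purely imaginary. So $F_b$ is determined up to multiples of $\mathrm i\varpi$, where

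$$\varpi=\int_0^{2\pi}\frac{d\theta}{|1-be^{\mathrm i\theta}|}\ge2\pi.\tag{15}$$

The function $h=\operatorname{Re}F_b/F_b(b)$ is continuous on the closed disk and harmonic off the slit. It equals 1 on the slit and 0 on the circle, and $h(a)=\omega$.

The following lemma is a rearrangement argument in the spirit of Beurling's shove theorem (see Garnett & Marshall, 2005).

**Lemma 3.** *If $u\ge0$ is superharmonic on $\mathbb D$ and $u(a)\le\tau$, then $\{x\in(0,a):u(x)>\tau/\omega\}$ has length at most $b$.*

*Proof.* Let $\mathcal G(z,y)=\log|(1-yz)/(z-y)|$ for real $y$. By the Riesz decomposition, $h(z)=\int_0^b\mathcal G(z,y)\,d\mu(y)$. The positive measure $\mu$ is given by the jump of the normal derivative of $h$, so its density is proportional to $(y(b-y)(1-by))^{-1/2}$.

Suppose the claim fails. Then for some $M>\tau/\omega$, the open set $\{x\in(0,a):u(x)>M\}$ contains a finite union $S$ of nondegenerate closed intervals of total length $b$. Let $t:[0,b]\to S$ be an increasing piecewise translation. It satisfies $y\le t(y)<a$ and $|t(x)-t(y)|\ge|x-y|$. Hence

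$$\mathcal G(t(x),t(y))\le\mathcal G(x,y),\qquad\mathcal G(a,t(y))\ge\mathcal G(a,y).$$

Put $h_S(z)=\int\mathcal G(z,t(y))\,d\mu(y)$. This function is continuous, because the image of $\mu$ has a density in $L^{3/2}$. It is harmonic off $S$ and vanishes on the circle. The two inequalities above give $h_S\le1$ on $S$ and $h_S(a)\ge\omega$.

The minimum principle for $u-Mh_S$ on $\mathbb D\setminus S$ now gives $u(a)\ge M\omega>\tau$, a contradiction. □

Let $\tilde\Phi$ be $\Phi$ with one more column, equal to $J^*-\Pi J^*$ scaled to unit $\xi$-norm (or zero if $J^*=\Pi J^*$). Denote the entries of the $d\times(d+1)$ matrix $X(s)\tilde\Phi$ by $x_{jk}(s)$. Each $\Delta x_{jk}$ is a polynomial. With $c=\omega/(3d^2)$, the function

$$v(s)=\log\max\Big\{|\Delta(s)|,\ c\max_{j,k}|\Delta(s)x_{jk}(s)|\Big\}$$

is therefore subharmonic in the plane. We bound its mean on the unit circle.

Let $\eta\in\mathbb C^d$ and $\zeta\in\mathbb C^{d+1}$ have independent entries, uniform on the unit circle, and let $Y=c\,\tilde\Phi\zeta\eta'\Phi^\dagger$. Then $2\|Y\|_\xi\le3cd=\omega/d$. Since $Y$ has rank one,

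$$\Delta_Y(s):=\det\big(I-s(I-\Pi+Y)U\big)=\Delta(s)-c\sum_{j,k}\eta_j\zeta_k\,\Delta(s)x_{jk}(s).$$

Write $m$ for normalized arc length, and recall Jensen's formula

$$\int\log|x+yw|\,dm(w)=\log\max(|x|,|y|).\tag{16}$$

Factoring $\Delta_Y(s)=\prod_j(1-s\mu_j)$ and using (16) and Lemma 2, we get, for every $\eta$ and $\zeta$,

$$\int\log|\Delta_Y|\,dm\le d\log\kappa+d\log(1+\omega/d)\le\tau:=d\log\kappa+\omega.$$

Repeated use of (16) also shows that an affine form in independent uniform phases has mean log-modulus at least the log-modulus of each coefficient, including the constant term. Applying this first in $\zeta$ and then in $\eta$ gives $\mathbb E\log|\Delta_Y(s)|\ge v(s)$ for each $s$. The integrands are bounded above, so we may exchange the integrals and conclude that $\int v\,dm\le\tau$.

Let $\hat v\ge v$ be the Poisson integral in $\mathbb D$ of the boundary values of $v$, and let $u=\hat v-\log|\Delta|$. Then $u$ is nonnegative and superharmonic, and $u(0)\le\tau$ because $\Delta(0)=1$. Set

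$$\Lambda=\{\lambda\in[0,1]:u(s(\lambda))>\tau/\omega\}.$$

This set is relatively open. By Lemma 3 applied to $u\circ\sigma$, its length is at most $b/a=\ell$.

Let $\lambda\notin\Lambda$ and $s=s(\lambda)$. Then $u(s)$ is finite, so $\Delta(s)\ne0$, and

$$\max_{j,k}|x_{jk}(s)|\le c^{-1}e^{u(s)}\le3e\,d^2\omega^{-1}\kappa^{d/\omega}.$$

Hence $1+d\max_{j,k}|x_{jk}(s)|\le B$. By Lemma 1, $\|K(s)^{-1}\|\le B$ and the second inequality in (11) holds. The first follows from (14), since $1-as\ge1-a$. □

### 4.3. Construction of Problems

In this and the next two subsections, $a=\alpha$ and $R=\sqrt D/2$. A matrix function is called *real* if it takes conjugate values at conjugate points. It is called *Schur* if it is analytic on $\mathbb D$ with norm at most 1.

Fix a matrix size $d'$. Let $\mathcal K$ be the set of functions $K(s)=\Phi'\Xi(I-sU)^{-1}\Phi$ on $\mathbb D$ that arise from

- a finite stochastic matrix $Q$ with a positive invariant vector $\nu$,
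- weights $\xi$ with $\nu\le\xi\le D\nu$, and
- a real matrix $\Phi$ with $d'$ columns.

No normalization is imposed, so $K(0)=\Phi'\Xi\Phi$. Disjoint unions of chains add the functions $K$, and scaling $\Phi$ scales $K$. Thus $\mathcal K$ is a convex cone, and so is its closure $\overline{\mathcal K}$ under locally uniform convergence.

Every $K\in\mathcal K$ with $K(0)=I$ comes from a problem in $\mathcal P(d',D)$. To see this, rescale $\xi$, $\nu$ and $\Phi$ so that $\xi$ sums to 1, put $\chi=\xi-\nu/2$, and define

$$p_{ij}=\frac1{\xi_i}\Big(\frac{\nu_iq_{ij}}2+\frac{\chi_i\chi_j}{\sum_k\chi_k}\Big).$$

This is a positive stochastic matrix with $\xi'P=\xi'$ and $q_{ij}\le2Dp_{ij}$. Moreover, every $K\in\overline{\mathcal K}$ with $K(0)=I$ is a limit of such normalized members of $\mathcal K$, as we see by orthonormalizing the features of the approximants.

**Lemma 4.** *The following functions belong to $\overline{\mathcal K}$:*

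*(a) $(G+G(0)')/2$, for every bounded real analytic $G$ with $G+G^H\succeq0$ almost everywhere on the circle;*

*(b) every real analytic $K$ with $K(0)=I$ and $\|K-I\|\le R$ on $\mathbb D$;*

*(c) $k_\mu I$ for each $\mu\in(-1,1)$, where*

$$k_\mu(s)=\frac{\kappa+1}{2(1+s)}-\frac{\kappa-1}{2(1-\mu s)}.$$

*Proof.* Let $M_k=\Phi'\Xi Q^k\Phi$. The first identity in (14), continued analytically, gives

$$(1-\alpha s)K(s)=M_0-(\alpha-z)\sum_{k\ge1}M_kz^{k-1},\qquad s=\sigma(z),\ z\in\mathbb D.\tag{17}$$

For (a) and (b) we first use $d'$ copies of $\mathbb Z$, with $Q$ the shift $i\mapsto i+1$ and $\nu\equiv1$. The feature vectors at position $i$ are the rows of a square matrix $\Phi_i$, and the sequence $(\Phi_i)$ is square summable. Then $M_k=\sum_i\xi_i\Phi_i'\Phi_{i+k}$, and we define $K$ by (17).

Any such $K$ lies in $\overline{\mathcal K}$. Indeed, replace $\mathbb Z$ by a cycle on $\{-j,\ldots,j-1\}$. As $j\to\infty$, the resulting matrices $M_k$ converge for each $k$ and are bounded uniformly in $j$ and $k$. So (17) converges locally uniformly.

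Let $e(z)=\sqrt{1-\alpha^2}/(1-\alpha z)=\sum_{j\ge0}e_jz^j$, and note that $|e|^2=|\sigma'|$ on the circle. Let $W\succeq0$ be a bounded real matrix function on the circle. Take $\xi\equiv1$, and let the $\Phi_i$ be the Fourier coefficients of $e\cdot(W\circ\sigma)^{1/2}$, which are real matrices. Then $M_k=\int\bar x^k|e(x)|^2W(\sigma(x))\,dm(x)$. Substituting in (17) and changing variables to $y=\sigma(x)$ gives

$$K(s)=\int\frac{W(y)}{1-s\bar y}\,dm(y)=:[W]_+(s).\tag{18}$$

This is the part of $W$ with nonnegative frequencies. The choice $W=(G+G^H)/2$ proves (a).

For (b), the Schwarz lemma gives $K=I-Rs\Theta(s)$ with $\Theta$ real and Schur. Take $\xi_i=D$ for $i<0$ and $\xi_i=1$ for $i\ge0$, and set

$$\Phi_{-1-j}=\frac{e_jI}{\sqrt{2D}}\quad(j\ge0),\qquad\sum_{j\ge0}\Phi_jz^j=\frac{e(z)\,\Theta(\sigma(z))}{\sqrt2}.$$

Split the sum defining $M_k$ according to the signs of $i$ and $i+k$. By the computation leading to (18), pairs of negative positions contribute $I/2$ to $K$, and pairs of nonnegative positions contribute $[\Theta^H\Theta/2]_+$.

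The pairs with $i<0\le i+k$ contribute $Rz\,e(z)^2\Theta(\sigma(z))$ to $\sum_kM_kz^k$. Since $(\alpha-z)e(z)^2=s(1-\alpha s)$, their contribution to $K$ is $-Rs\Theta(s)$. Adding (18) with $W=(I-\Theta^H\Theta)/2$ makes the total $I-Rs\Theta$, which proves (b).

For (c), take a symmetric two-state chain with

$$\xi=(D^{1/2},D^{-1/2}),\qquad\phi=(D^{-1/4},D^{1/4})/\sqrt2.$$

Choose its second eigenvalue to be $\sigma(\mu)$. Then $U$ has eigenvalues $-1$ and $\mu$, with eigenvectors $(1,1)$ and $(1,-1)$. Expanding $\phi$ and $\Xi\phi$ in these vectors gives $k_\mu$. Use one copy of the chain for each feature. □

We need one more device. Let $\rho>1$, and let $\Psi$ be real and Schur with $\Psi(0)=I/\rho$. Define

$$K_\Psi=(\rho-\rho^{-1})\,\Psi\,(I-\Psi/\rho)^{-1}.$$

Then $K_\Psi-I=\rho(\Psi-I/\rho)(I-\Psi/\rho)^{-1}$. From the definition and (13),

$$K_\Psi(0)=I,\qquad\|K_\Psi(s)-I\|\le\rho,\qquad\|K_\Psi(s)\|\le(\rho+1)\|\Psi(s)\|.\tag{19}$$

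### 4.4. Proof of Theorem 1(ii)

Write $s_j=s(\lambda_j)$ and take $d'=d$. Choose $\rho\in(1,R)$ with $\min_js_j>1/\rho$ and $\prod_js_j>\rho^{-d}$. We construct a real Schur function $\Psi_0$ that is singular at every $s_j$ and satisfies $\|\Psi_0(0)^{-1}\|\le\rho$. The use of plane rotations is similar to that in Horn (1954).

Start from $\Psi_0=I$ and insert the points one at a time. We maintain

$$\Psi_0(0)=\operatorname{diag}(\rho^{-1},\ldots,\rho^{-1},x,1,\ldots,1),\qquad\rho^{-1}<x\le1,$$

with determinant equal to the product of the points inserted so far. Let $B_j(s)=(s_j-s)/(1-s_js)$.

If $xs_j>1/\rho$, multiply by the diagonal matrix with $B_j$ in the position of $x$ and ones elsewhere.

Otherwise $x$ is not in the last position, because $\prod_js_j>\rho^{-d}$. In that coordinate and the next, multiply on the right by $O\operatorname{diag}(B_j,1)$, where $O$ is a rotation. As its angle goes from $0$ to $\pi/2$, the smaller singular value of $\operatorname{diag}(x,1)\,O\operatorname{diag}(s_j,1)$ moves continuously from $xs_j\le1/\rho$ to $\min(x,s_j)>1/\rho$. Choose $O$ to make it equal $1/\rho$. The other singular value is then $\rho xs_j\in(1/\rho,1]$, and constant orthogonal factors restore the diagonal form.

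Now let $\Psi=\Psi_0\Psi_0(0)^{-1}/\rho$. It is real and Schur, and $K_\Psi$ is singular at every $s_j$. To obtain a finite problem with exactly these values, consider the convex set

$$\mathcal S=\{(K(s_1),\ldots,K(s_k)):K\in\mathcal K,\ K(0)=I\}\subset(\mathbb R^{d\times d})^k.$$

Since $\rho<R$, Lemma 4(b) applies to $K_\Psi$ plus any sufficiently small real matrix polynomial that vanishes at 0. By interpolation, $(K_\Psi(s_1),\ldots,K_\Psi(s_k))$ is an interior point of the closure of $\mathcal S$. A convex set in finite dimensions has the same interior as its closure, so this point belongs to $\mathcal S$. By (14), the corresponding problem is singular at every $\lambda_j$. □

### 4.5. Proof of Theorem 3

If $L\le1$, then (12) holds for every problem, so assume $L>1$. Take $d'=d+1$, and let $E$ be the matrix with ones on the superdiagonal and zeros elsewhere. It suffices to find $c>0$ and a scalar function $f$ with $f(0)=1$ such that

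$$K=fI+csE\in\overline{\mathcal K},\qquad|f(s)|<cs/L\quad\text{for all }s\in[s(\ell),\alpha].\tag{20}$$

To see this, approximate $K$ by normalized members of $\mathcal K$. Replacing $Q$ by $(1-\epsilon)Q+\epsilon\mathbf 1\nu'/\sum_i\nu_i$, with $\epsilon\to0$, preserves $\nu$ and makes the approximating target chains irreducible. Use the first $d$ columns as features and the last as $J^*$, with $g=(I-\alpha Q)J^*$. Then $\Pi J^*=0$, $\|J^*\|_\xi=1$ and $\|\Phi r-J^*\|_\xi\ge\|r\|$.

Suppose every approximant had a solution with $\|r\|\le L^d$ at some $\lambda\in[0,\ell]$. By compactness, the limiting equations

$$f(s)r_j+cs\,r_{j+1}=0\quad(j<d),\qquad f(s)r_d=cs$$

would have a solution with $\|r\|\le L^d$ at some $s\in[s(\ell),\alpha]$. But these equations force $f(s)\ne0$ and $|r_1|=|cs/f(s)|^d>L^d$. So some approximant satisfies (12).

It remains to establish (20). In both cases we use $s(\ell)\ge\alpha(1-\ell)$.

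*The case $L=L_1$.* Let $\rho=R(1-\omega/2)$ and $c=R\omega/2$. Bernoulli's inequality gives $\rho^{1/\omega}\ge R^{1/\omega}/2$. Since $L_1>1$, it follows that $\rho>1$.

We use an analogue of the Chebyshev polynomials for the slit disk. Put

$$\psi=\exp(-2\pi F_b/\varpi),\qquad\vartheta=\exp(-2\pi F_b(b)/\varpi).$$

By (8) and (15), $b/5\le\vartheta<1$. The function $\psi$ is single-valued and real on $\mathbb D\setminus[0,b]$. It has modulus 1 on the circle, and $\psi(\alpha)=\vartheta^\omega$. On the two sides of the slit it takes conjugate values of modulus $\vartheta$. Hence, for each integer $k\ge0$, the function

$$h_k=\frac{\psi^k+\vartheta^{2k}\psi^{-k}}{1+\vartheta^{2k}}$$

extends continuously, and therefore analytically, across the slit. It is Schur by the maximum principle. Also $|h_k|\le2\vartheta^k$ on $[0,b]$, and $h_k(\alpha)\ge\vartheta^{k\omega}$.

Take the largest $k$ with $\vartheta^{k\omega}\ge1/\rho$. Then $\vartheta^k\le\rho^{-1/\omega}/\vartheta\le10R^{-1/\omega}/b$. The scalar function $\Psi=(h_k\circ\sigma)/(\rho h_k(\alpha))$ is real and Schur, with $\Psi(0)=1/\rho$. Let $f=K_\Psi$.

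By (19), $\|(f-1)I+csE\|\le\rho+c=R$, so Lemma 4(b) gives $K\in\overline{\mathcal K}$. On $[s(\ell),\alpha]=\sigma([0,b])$, (19) gives $|f|\le40R^{1-1/\omega}/b$. Therefore

$$\frac{|f(s)|}{cs}\le\frac{80\,R^{-1/\omega}}{\alpha^2\ell(1-\ell)\,\omega}<\frac1{L_1}.$$

*The case $L=L_2$.* Let $w=(1-s)/(1+s)$, which ranges over the right half-plane. Put

$$\delta=\frac\beta{24},\qquad c_0=2e^\delta-\frac12\in[1.5,1.6],\qquad f=\frac12e^{-\delta/w}\Big(\frac w2+c_0\Big),\qquad c=\frac18.$$

Then $f=1$ at $s=0$. Let $\gamma=1/(2\delta)$ and $\mu=(\gamma-1)/(\gamma+1)$. In the variable $w$, the function of Lemma 4(c) satisfies

$$\frac{2k_\mu}{\kappa+1}=\frac1{\kappa+1}+\frac w2-\frac\beta2\cdot\frac{w+\gamma}{1+\gamma w}.$$

Define $G=2K-(2k_\mu+\kappa)I/(\kappa+1)$. Then $G(0)=\kappa I/(\kappa+1)$, and

$$K=\frac{k_\mu I}{\kappa+1}+\frac{G+G(0)}2,$$

$$G=\Big[c_0e^{-\delta/w}-1-\frac w2\big(1-e^{-\delta/w}\big)+\frac\beta2\cdot\frac{w+\gamma}{1+\gamma w}\Big]I+\frac{sE}4.$$

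Since $|w(1-e^{-\delta/w})|\le\delta$, the function $G$ is bounded. At a boundary point $w=\mathrm iy$, $y\neq0$, the real part of the bracket is at least

$$c_0\cos(\delta/y)-1-\frac\delta2+\frac{\beta\gamma}{2(1+\gamma^2y^2)}.$$

If $|y|\ge2\delta$, this is at least $1.5\cos(1/2)-1-1/48>1/4$. If $|y|<2\delta$, the last term is at least $\beta\gamma/4=3$, so the total again exceeds $1/4$. As $\|sE/4\|\le1/4$, we have $G+G^H\succeq0$ on the circle. Parts (a) and (c) of Lemma 4 give $K\in\overline{\mathcal K}$.

Finally, for $s=s(\lambda)$ with $\lambda\le\ell$, we have $0<w\le1$ and

$$\frac1w=\frac{(1+\alpha)(1-\alpha\lambda)}{(1-\alpha)(1+\alpha\lambda)}\ge\frac{1-\ell}{1-\alpha}.$$

Hence $|f(s)|\le e^\delta\exp(-\delta(1-\ell)/(1-\alpha))$. Since $8e^\delta<10$, (20) follows. □

### 4.6. Proof of Corollary 2

By Theorem 1(i), almost surely none of the drawn parameters is singular. Conditional on the draws, the theorem of Yu (2010) quoted in Section 1 gives $(b_t,C_t)\to(\bar b,\bar C)$ almost surely for each copy. So each copy converges to its $r_\lambda$, and Theorem 2 gives (i).

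For (ii), the selection criterion does not depend on the basis of features, and it converges to $1/\|\bar C^{-1}\|$ in our normalization. With probability at least $1-(\ell/\lambda_0)^k$, some draw lies outside $\Lambda$. On that event, every copy selected infinitely often has $\|\bar C^{-1}\|\le B/(1-a)$. By (4),

$$r_\lambda-\Phi^\dagger J^*=-\bar C^{-1}\Phi^\dagger(H_\lambda-I)(J^*-\Pi J^*).$$

Since $\|H_\lambda-I\|_\nu\le a(1-\lambda)/(1-a\lambda)\le1$, we have $\|H_\lambda-I\|_\xi\le\sqrt D$. The stated bound follows from the triangle inequality. □
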